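# The restricted inverse optimal value problem on linear programming with real data: a linear number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^0$ be a feasible solution of $\min\{cx\mid Ax=b,\ x\ge0\}$, where $A$ is an $m\times n$ matrix. The restricted inverse optimal value problem asks for the smallest change of $c$, in the $l_1$ norm with weights $d$, that makes $x^0$ optimal with a prescribed value $K$. For unimodular $A$ and integral $d,x^0$, Jia, Guan, Qian and Pardalos solved it with $O(\log\max\{d_{\max},x^0_{\max},n\})$ subproblems. We remove both assumptions and the dependence on the size of $d$ and $x^0$. For real data, $O((m+H(d))\log 2\kappa)$ linear programs with matrix $A$ or $[A,-A]$ suffice. Here $\kappa$ bounds the circuit imbalance of $A$, and $H(d)\le n$ is a weighted harmonic number. For unimodular $A$ this is $O(n)$ in general and $O(m+\log n)$ for unit weights. Both bounds are optimal among methods that search by comparisons with $K$. We also improve the running times for the Hitchcock and shortest path problems.

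## 1. Introduction

An inverse optimization problem asks for the cheapest change of the data that makes a given solution optimal. The subject goes back to the work of Burton and Toint (1992) on shortest paths. Consider the linear program
$$
(LP_c)\qquad \min\{cx\mid Ax=b,\ x\ge 0\},
$$
where $A\in\mathbb R^{m\times n}$ has columns $A_j$. Zhang and Liu (1996) and Ahuja and Orlin (2001) solved its $l_1$ inverse problem by linear programming duality. Ahmed and Guan (2005) prescribed the optimal value in place of the optimal solution, and showed that their problem is NP-hard.

Jia et al. (2023) prescribed both. Given a feasible $x^0$, weights $d>0$ and a number $K$, their problem is
$$
(RIOVLP_1)\qquad \min\Big\{\sum_{j=1}^n d_j|\bar c_j-c_j|\ \Big|\ x^0\text{ is optimal for }(LP_{\bar c}),\ \bar cx^0=K\Big\}.
$$
Its dual has the matrix $A$ and one extra variable $z$. Their main result (Theorem 6) assumes that $A$ is unimodular and that $d$ and $x^0$ are integral. It states that a binary search on $z$ solves the problem with $O(\log\mathcal L)$ subproblems, where $\mathcal L=\max\{d_{\max},x^0_{\max},n\}$. Ahuja et al. (1999) gave a similar bound for the equal flow problem, which also has one extra variable.

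Several methods give bounds that do not depend on the size of the numbers. Parametric search (Megiddo, 1979; Norton et al., 1992) handles an extra variable or constraint by simulating a solver and resolving its comparisons with further calls. For minimum cost flow on a network $(V,E)$ with one extra constraint, Holzhauser et al. (2016) need $O(|E|\log^3|E|\log\log|E|)$ flow computations in this way. Radzik (1993) proved that Newton's method finds a cut of maximum mean weight in $O(|E|)$ iterations. This covers the search for the largest feasible $z$ in a network, where costs play no role. General linear programming has recently been shown to be strongly polynomial. Li et al. (2026) describe that result and improve it, and their bound gives $O(n^{50})$ operations for $(RIOVLP_1)$.

To state our bound, number the columns so that $d_1\ge\dots\ge d_n$, and put
$$
S_k=\sum_{j\ge k}d_j,\qquad H(d)=\sum_{j=1}^n\frac{d_j}{S_j},\qquad R=\frac{S_1}{d_n}.
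$$
Since $d_j/S_j\le\ln(S_j/S_{j+1})$ for $j<n$,
$$
H(d)\le\min\{n,\ 1+\ln R\}. \tag{1}
$$
We solve $(RIOVLP_1)$ for arbitrary real data with $O((m+H(d))\log2\kappa)$ subproblems, where $\kappa$ depends only on $A$ and equals $1$ in the unimodular case (Theorem 3). Our subproblems are those of Jia et al. together with auxiliary programs with matrix $A$ or $[A,-A]$. On a network they are all minimum cost flow problems.

Alternating the two searches gives $O(\min\{m+H(d),\log\mathcal L\})$ subproblems in the setting of Jia et al. For searches based on comparisons, neither term can be replaced by one of smaller order (Theorem 4). For the Hitchcock problem with comparably many sources and terminals, we remove $x^0_{\max}$ from their running time at no cost. For the shortest path problem, a separate and simple observation removes the whole logarithmic factor.

Like Tardos (1986) and Orlin (1993), we use proximity to discard bounds that are not attained. Our proximity proof adapts the circuit decomposition argument of Cook et al. (1986); see Ekbatani et al. (2022) for the circuit imbalance. Two further ingredients give the linear bound. We bisect a projective coordinate in place of $z$, so that a single step can cross arbitrarily many orders of magnitude. We also use an adaptive stopping rule, which avoids a factor $\log n$ per discarded bound.

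Section 2 sets up the model and proves the proximity theorem. Section 3 contains the algorithm and the lower bound. Section 4 treats the two network problems, and Section 5 describes what remains open.

## 2. Structure of the problem $(RIOVLP_1)$

### 2.1. The parametric model

Cost vectors and dual vectors are row vectors, and $A$ need not have full row rank. Let $J=\{j\mid x^0_j=0\}$. Put $u_j=d_j$ for all $j$, $l_j=0$ for $j\in J$, and $l_j=-d_j$ for $j\notin J$. Consider
$$
(Q^z)\qquad h(z)=\min\{cw\mid Aw=zb,\ l\le w\le u\}.
$$
This is the subproblem $(D^z)$ of Jia et al. after the substitution $y=zx^0-w$. Let $\mathcal Z$ be the set of $z$ for which it is feasible.

A feasible $w$ is optimal if and only if some $\pi$ satisfies
$$
\pi A_j\le c_j\ \text{ whenever } w_j<u_j,\qquad \pi A_j\ge c_j\ \text{ whenever } w_j>l_j. \tag{2}
$$
The set $\Pi(z)$ of these dual solutions is the same for all optimal $w$. By (2),
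$$
h(z')\ge h(z)+(z'-z)\,\pi b\qquad(z'\in\mathcal Z,\ \pi\in\Pi(z)). \tag{3}
$$
The following theorem restates the duality used by Jia et al.

**Theorem 1.** *Suppose $\pi\in\Pi(z)$ and $\pi b=K$. Put $\bar c_j=\max\{c_j,\pi A_j\}$ for $j\in J$ and $\bar c_j=\pi A_j$ for $j\notin J$. Then $\bar c$ is optimal for $(RIOVLP_1)$.*

**Proof.** Every feasible $x$ has $\bar cx\ge\pi b=K$, with equality for $x^0$. So $\bar c$ is feasible.

Let $w$ be optimal for $(Q^z)$, and let $c'$ be feasible for $(RIOVLP_1)$. By duality there is $\pi'$ with $\pi'b=K$ and $\pi'A\le c'$, with equality outside $J$. Since $w_j\ge0$ on $J$, we get $c'w\ge\pi'Aw=Kz$. Hence
$$
\sum_jd_j|c'_j-c_j|\ge(c'-c)w\ge Kz-cw .
$$
Both inequalities are equalities for $c'=\bar c$. Indeed, (2) gives $w_j=d_j$ if $\bar c_j>c_j$, $w_j=-d_j$ if $\bar c_j<c_j$, and $w_j=0$ if $\bar c_j\ne\pi A_j$. $\square$

If $b=0$, the problem is feasible only for $K=0$, and then Theorem 1 applies with $z=0$. From now on let $b\ne0$. Then $\mathcal Z$ is a compact interval containing $0$.

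Define the **critical value** $z^*$ as the smallest maximizer of $Kz-h(z)$ on $\mathcal Z$. Duality for $\min\{cw-Kz\mid Aw-zb=0,\ l\le w\le u\}$, with $z$ free, shows that some $\pi\in\Pi(z^*)$ has $\pi b=K$.

**Definition 1.** An **$A$-program** is a linear program with equality matrix $A$ or $[A,-A]$ and arbitrary costs, right-hand side and variable bounds, which may be infinite. Solving it means finding primal and dual optimal solutions, or a Farkas certificate of infeasibility.

None of the $A$-programs below is unbounded.

**Lemma 1.** *Given $z^*$, two $A$-programs suffice to find $\pi\in\Pi(z^*)$ with $\pi b=K$.*

**Proof.** Solve $(Q^{z^*})$ to get $w$ and $\pi^1$. Stop if $\pi^1b=K$. Otherwise let $\eta=\operatorname{sign}(K-\pi^1b)$ and solve
$$
\min\{cy\mid Ay=\eta b,\quad y_j\ge0\text{ if }w_j=l_j,\quad y_j\le0\text{ if }w_j=u_j\}.
$$
Its dual is $\max\{\eta\pi b\mid\pi\in\Pi(z^*)\}$. If the dual has an optimum $\pi^2$, then $\eta\pi^2b\ge\eta K$, and we put $r=\pi^2-\pi^1$. Otherwise the Farkas certificate is a recession direction $r$ of $\Pi(z^*)$ with $\eta rb>0$. In both cases take $\pi=\pi^1+\frac{K-\pi^1b}{rb}\,r$. $\square$

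### 2.2. Proximity of scaled solutions

An **elementary vector** is a nonzero vector of $\ker A$ with inclusion-minimal support. Every $g\in\ker A$ has a *conformal decomposition* (Rockafellar, 1969). That is, $g=\sum_rg^r$ with each $g^r$ elementary and with $g^r_jg_j>0$ whenever $g^r_j\ne0$.

Let $\kappa\ge1$ be a given power of two such that $|g_i|\le\kappa|g_j|$ for every elementary $g$, every $i$, and every $j$ in the support of $g$. Thus $\kappa$ is an upper bound on the *circuit imbalance* of $A$. By Cramer's rule we may take $\kappa=1$ when $A$ is unimodular. For integral $A$, any power of two bounding the absolute subdeterminants will do.

To break ties, put $\tilde c_j=(2\kappa)^j$ and let $w(z)$ minimize $\tilde cw$ over the optimal solutions of $(Q^z)$. Once $\pi\in\Pi(z)$ is known, this takes one more $A$-program, in which the variables with $\pi A_j\neq c_j$ are fixed according to (2).

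Call $g$ a *feasible direction* at $w$ if $g_j\ge0$ whenever $w_j=l_j$, and $g_j\le0$ whenever $w_j=u_j$.

**Lemma 2.** *(a) For $z,z'\in\mathcal Z$, there is no elementary $g$ such that $g$ is a feasible direction at $w(z)$ and $-g$ is a feasible direction at $w(z')$. The vector $w(z)$ is unique.*

*(b) The columns $A_j$ with $l_j<w_j(z^*)<u_j$, together with $b$, are linearly independent.*

**Proof.** (a) Let $g$ be elementary and let $j$ be the largest index in its support. Then
$$
\Big|\sum_{i<j}\tilde c_ig_i\Big|\le\kappa|g_j|\sum_{i<j}(2\kappa)^i<\tilde c_j|g_j|,
$$
so $\tilde cg\ne0$. If $g$ is a feasible direction at some $w(z)$, it follows that $(cg,\tilde cg)$ is lexicographically positive. This cannot hold for both $g$ and $-g$. Uniqueness follows by applying this fact to a conformal decomposition of the difference of two candidates for $w(z)$.

(b) A dependence among these columns would contradict (a) with $z=z'=z^*$. Suppose that $Ay=b$ with $y$ supported on them. For small $\epsilon>0$, the vectors $w(z^*)\pm\epsilon y$ are feasible for $(Q^{z^*\pm\epsilon})$, and $Kz-cw$ changes by $\pm\epsilon(K-cy)$. Hence $K=cy$ and $z^*-\epsilon$ is also a maximizer, a contradiction. $\square$

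**Definition 2.** A **state** consists of

- an interval $I=[\underline z,\bar z]$ with $z^*\in I$ and $\underline z\in\mathcal Z$;
- an index $k\in\{1,\dots,n+1\}$ and a partition $\{1,\dots,k-1\}=F\cup G$;
- a vector $v$ with $v_j\in\{l_j,u_j\}$ for $j\in G$ and $v_j=0$ otherwise.

The **retained** bounds are $v_j$ for $j\in G$, and both $l_j$ and $u_j$ for $j\ge k$. All other bounds are **dropped**. We require that $w(z)$ attain no dropped bound for any $z\in I\cap\mathcal Z$.

By Lemma 2(b), every state has $|F|\le\min\{m,n\}$. A state defines two seminorms, on the column space of $A$ and on $\mathbb R^2$:
$$
\|p\|_F=\min\Big\{\sum_{j\notin F}|y_j|\ \Big|\ Ay=p\Big\},\qquad N(s,\zeta)=\|\zeta b-sAv\|_F+|s|S_k .
$$
Here $S_{n+1}=0$. Evaluating $\|p\|_F$ is one $A$-program.

The next theorem compares two solutions after each has been multiplied by its own scale factor.

**Theorem 2.** *Fix a state. Let $z,z'\in I\cap\mathcal Z$ and $s,s'>0$, and put $\Delta=N(s'-s,\ s'z'-sz)$. If $\gamma$ is a retained bound of column $i$, then*
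$$
\big|\,s'(w_i(z')-\gamma)-s(w_i(z)-\gamma)\,\big|\le2\kappa\Delta .
$$

**Proof.** Write $w=w(z)$ and $w'=w(z')$. Let $y$ attain $\|(s'z'-sz)b-(s'-s)Av\|_F$. Then
$$
g=s'(w'-v)-s(w-v)-y\in\ker A .
$$
Put $e_j=|y_j|$ for $j\in G$ and $e_j=|y_j|+|s'-s|d_j$ for $j\ge k$, so that $\sum_{j\notin F}e_j=\Delta$. For any retained bound $\gamma$ of any column $j$, define
$$
D_j(\gamma)=s'(w'_j-\gamma)-s(w_j-\gamma)=g_j+y_j+(s'-s)(v_j-\gamma).
$$
We have $v_j=\gamma$ if $j\in G$, and $|v_j-\gamma|\le d_j$ if $j\ge k$. Hence
$$
|D_j(\gamma)-g_j|\le e_j. \tag{4}
$$

Take a conformal decomposition $g=\sum_rg^r$. By Lemma 2(a), the support of each $g^r$ contains an index $j$ of one of two kinds:

- $g_j>0$, and $w_j=u_j$ or $w'_j=l_j$;
- $g_j<0$, and $w_j=l_j$ or $w'_j=u_j$.

The bound $\gamma$ attained here must be retained, so $j\notin F$. For the first kind $D_j(\gamma)\le0$, and for the second kind $D_j(\gamma)\ge0$. In both cases (4) gives $|g_j|\le e_j$.

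Thus the support of each $g^r$ meets $B=\{j\notin F\mid |g_j|\le e_j\}$. By conformality,
$$
|g_i|=\sum_r|g^r_i|\le\kappa\sum_r\sum_{j\in B}|g^r_j|=\kappa\sum_{j\in B}|g_j|\le\kappa\Delta .
$$
Applying (4) to column $i$ gives the upper bound $\kappa\Delta+e_i\le2\kappa\Delta$. $\square$

## 3. Solving the problem $(RIOVLP_1)$ with real data

We first attach a coordinate to each state. We then show that bisection in this coordinate drops bounds at a steady rate, and deduce the main theorem. The last subsection gives the lower bound.

### 3.1. A projective coordinate

Fix a state and let $\beta=\|b\|_F=N(0,1)$. Lemma 2(b) gives $\beta>0$. The dual solution $\rho$ of the program defining $\beta$ satisfies $\rho b=\beta$, $\rho A_j=0$ for $j\in F$, and $|\rho A_j|\le1$ for $j\notin F$. In particular $|\rho p|\le\|p\|_F$ for every $p$ in the column space. Put
$$
z_0=\frac{\rho Av}{\beta},\qquad \alpha=N(1,z_0). \tag{5}
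$$
Computing $\beta$, $z_0$ and $\alpha$ takes two $A$-programs. If $\alpha>0$, define
$$
s(z)=\frac1{\alpha+\beta|z-z_0|},\qquad \mu(z)=\beta(z-z_0)\,s(z).
$$
The map $\mu$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$, with inverse
$$
z(\mu)=z_0+\frac{\alpha\mu}{\beta(1-|\mu|)}. \tag{6}
$$
The **scaled slack** of a retained bound $\gamma$ of column $j$ is $\sigma_{j,\gamma}(z)=s(z)\,|w_j(z)-\gamma|$.

**Lemma 3.** *If $\alpha=0$, then $z^*=z_0$. If $\alpha>0$, then every retained bound satisfies*
$$
|\sigma_{j,\gamma}(z)-\sigma_{j,\gamma}(z')|\le4\kappa\,|\mu(z)-\mu(z')|\qquad(z,z'\in I\cap\mathcal Z), \tag{7}
$$
*and*
$$
\sum_{j\in G}\sigma_{j,v_j}(z^*)+2s(z^*)S_k\ge\frac13. \tag{8}
$$

**Proof.** If $\alpha=0$, then $k=n+1$ and $z_0b-Av=Ay$ for some $y$ supported on $F$. So $A(w(z^*)-v-y)=(z^*-z_0)b$. The vector $w(z^*)-v-y$ is supported on columns where $w(z^*)$ lies strictly between its bounds. Lemma 2(b) gives $z^*=z_0$.

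Let $\alpha>0$. We have
$$
s(z)\,(1,z)=(1-|\mu(z)|)\,\frac{(1,z_0)}{\alpha}+\mu(z)\,\frac{(0,1)}{\beta}.
$$
The seminorm $N$ equals $1$ on both $(1,z_0)/\alpha$ and $(0,1)/\beta$. Hence Theorem 2 applies with $s=s(z)$, $s'=s(z')$ and $\Delta\le2|\mu(z)-\mu(z')|$. This proves (7).

Put $X=\beta|z^*-z_0|$. Then $N(1,z^*)\ge|\rho(z^*b-Av)|=X$, and the triangle inequality gives $N(1,z^*)\ge\alpha-X$. Therefore
$$
3N(1,z^*)\ge2X+(\alpha-X)=1/s(z^*).
$$
On the other hand, $z^*b-Av=A(w(z^*)-v)$, so
$$
N(1,z^*)\le\sum_{j\in G}|w_j(z^*)-v_j|+2S_k .
$$
Together these inequalities give (8). $\square$

### 3.2. One phase of the search

To **test** a value $z\in(\underline z,\bar z)$, solve $(Q^z)$. If it is feasible and its dual solution has $\pi b<K$, set $\underline z:=z$ and compute $w(z)$. Otherwise set $\bar z:=z$.

A test keeps $z^*$ in $I$. If $(Q^z)$ is infeasible, then $z>\max\mathcal Z$, because $\underline z\in\mathcal Z$. If it is feasible, (3) gives $z^*\ge z$ when $\pi b<K$, and $z^*\le z$ when $\pi b\ge K$.

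Let $t_0=10+\log_2\kappa$.

**Algorithm 1 (Phase).** *Input:* a state with $\alpha>0$, and $w(\underline z)$. *Output:* a new state.

1. Set $\underline\mu:=-1$, $\bar\mu:=1$ and $t:=0$.
2. Set $t:=t+1$, $\mu:=(\underline\mu+\bar\mu)/2$ and $z:=z(\mu)$. If $\underline z<z<\bar z$, test $z$.
3. If now $z\le\underline z$, set $\underline\mu:=\mu$. Otherwise set $\bar\mu:=\mu$.
4. Call a retained bound *certified* if its scaled slack at $\underline z$ exceeds $8\kappa2^{-t}$. Let $C$ be the set of $j\in G$ whose retained bound is certified. Let $k^+$ be the first column $j\ge k$ with no certified bound, or $n+1$ if there is none. Define the *gain*
$$
\Gamma=|C|+\sum_{j=k}^{k^+-1}\frac{d_j}{S_j}.
$$
5. If $t\le t_0$ or $\Gamma<(t-t_0)/2$, return to Step 2.
6. Move each $j\in C$ to $F$ and set $v_j:=0$. For $k\le j<k^+$, drop one certified bound, let $v_j$ be the other bound, and add $j$ to $G$. Set $k:=k^+$.

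**Lemma 4.** *Algorithm 1 terminates and returns a state. Its final gain satisfies $\Gamma\ge1/2$, and it makes at most $2(t_0+1)\Gamma$ iterations.*

**Proof.** After iteration $t$, the set $\mu(I)$ lies in $[\underline\mu,\bar\mu]$, an interval of length $2^{1-t}$. By (7), each scaled slack varies by at most $8\kappa2^{-t}$ on $I\cap\mathcal Z$. So a certified bound is attained nowhere on $I\cap\mathcal Z$, and Step 6 produces a state.

For the same reason, a retained bound is certified whenever its scaled slack at $z^*$ exceeds $16\kappa2^{-t}$. In iteration $t=t_0+i$ this threshold is $2^{-i}/64$. To prove termination, we exhibit an $i\ge1$ such that iteration $t_0+i$, if reached, has $\Gamma\ge i/2$. By (8), one of two cases holds.

*Case 1: $\sum_{j\in G}\sigma_{j,v_j}(z^*)\ge1/9$.* For some $i\ge1$, the $i$-th largest term is at least $2^{-i}/9$, since otherwise the sum would be less than $1/9$. In iteration $t_0+i$, the $i$ largest terms all exceed the threshold. Hence $\Gamma\ge|C|\ge i$.

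*Case 2: $s(z^*)S_k\ge1/9$.* Then $k\le n$. Let $q$ be the first index $q\ge k$ with $d_q\ge S_q/2$. It exists because $d_n=S_n$. Put $L=\log_2(S_k/S_q)$ and $i=\lfloor L\rfloor+1$.

For $k\le j\le q$ we have $u_j-l_j\ge d_q\ge S_q/2$. So one of the two scaled slacks of column $j$ at $z^*$ is at least
$$
\frac{s(z^*)S_q}{4}\ge\frac{2^{-L}}{36}>\frac{2^{-i}}{64}.
$$
Thus $k^+>q$ in iteration $t_0+i$. Using $-\log_2(1-x)\le2x$ for $0\le x\le1/2$, we obtain
$$
\Gamma\ge\sum_{j=k}^{q}\frac{d_j}{S_j}\ge\frac12\sum_{j=k}^{q-1}\log_2\frac{S_j}{S_{j+1}}+\frac12=\frac{L+1}2\ge\frac i2 .
$$

So the algorithm stops. At that time $1\le t-t_0\le2\Gamma$, and hence $t\le(t_0+1)(t-t_0)\le2(t_0+1)\Gamma$. $\square$

### 3.3. The algorithm and its complexity

**Algorithm 2.** *Input:* $A,b,c,d,x^0,K,\kappa$ with $b\neq0$. *Output:* an optimal solution of $(RIOVLP_1)$.

1. Compute $w(0)$ and some $\pi\in\Pi(0)$. If $\pi b=K$, return the vector $\bar c$ of Theorem 1. If $\pi b>K$, replace $(b,K)$ by $(-b,-K)$.
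2. Choose a row $i$ with $b_i\ne0$. Set $I:=[0,\ \sum_j|A_{ij}|d_j/|b_i|]$, $k:=1$, $F:=G:=\emptyset$ and $v:=0$.
3. Compute $\beta$, $z_0$ and $\alpha$ as in (5). If $\alpha>0$, run Algorithm 1 and repeat this step.
4. Set $z^*:=z_0$, find $\pi$ by Lemma 1, and return the vector $\bar c$ of Theorem 1.

**Theorem 3.** *For arbitrary real data, Algorithm 2 solves $(RIOVLP_1)$ with*
$$
O\big((m+H(d))\log2\kappa\big)
$$
*$A$-programs. Apart from sorting $d$, it uses $O(mn)$ arithmetic operations per program. If the input is rational and the solver's output has polynomial size, then all numbers have size polynomial in the input size and $\log2\kappa$.*

**Proof.** The replacement in Step 1 exchanges $(Q^z)$ with $(Q^{-z})$ and preserves the equation $\pi b=K$. So it does not change the vectors $\pi$ that Theorem 1 requires. The arguments after Theorem 1 use only that $b$ is a nonzero vector in the column space of $A$, so they apply to the new pair.

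After Step 1 we have $\pi b<K$, and hence $z^*\ge0$ by (3). Row $i$ of $Aw=zb$ shows that $z^*\le\bar z$. Step 2 therefore defines a state.

Over all phases, each term $d_j/S_j$ is counted in at most one final gain, and the sizes of the sets $C$ add up to the final $|F|$. The total gain is thus at most $\min\{m,n\}+H(d)$. By Lemma 4 there are $O(m+H(d))$ phases, with $O((m+H(d))\log2\kappa)$ iterations in all. Each iteration and each evaluation of (5) uses at most two $A$-programs.

The loop ends with $\alpha=0$. Lemma 3, Lemma 1 and Theorem 1 then show that the output is optimal.

An iteration without a test takes $O(n)$ operations, and the other work consists of a constant number of matrix–vector products per program. The total is within $O(mn)$ times the stated bound on the number of programs.

The programs in (5) depend only on the input and on $(k,F,v)$. Every tested value is computed by (6) from their output and a dyadic number with at most $t_0+2(m+n)$ fractional bits. Hence the sizes of the numbers do not accumulate from phase to phase. $\square$

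**Corollary 1.** *Let $A$ be unimodular and let the other data be real. Then $(RIOVLP_1)$ can be solved with $O(\min\{n,\ m+\log R\})$ $A$-programs. In particular, $O(m+\log n)$ suffice for unit weights. If $d$ and $x^0$ are integral, then $O(\min\{m+H(d),\ \log\mathcal L\})$ suffice.*

**Proof.** Take $\kappa=1$, and combine (1) with the bound $\min\{m,n\}+H(d)$ on the total gain. For the last statement, alternate between Algorithm 2 and the search of Jia et al. (2023, Theorem 6) until one of them finishes. $\square$

### 3.4. A lower bound for comparison searches

A **comparison search** is a deterministic algorithm that finds a maximizer of $Kz-h(z)$ and has restricted access to $K$. It may only compare $K$ with numbers determined by the other data and by the outcomes of earlier comparisons. Its other computations are unrestricted. The search of Jia et al. and Steps 1–3 of Algorithm 2 are of this type, and both make $O(1)$ comparisons per subproblem.

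The proof below starts from a doubling network of the kind introduced by Zadeh (1973); see also Disser and Skutella (2018). We move its large capacities into $x^0$, so that all weights can equal one.

**Theorem 4.** *For every $r\ge1$ there are data with the following properties. The matrix $A$ is a node–arc incidence matrix with $m=6r+3$ and $n=24r+9$. All weights equal $1$, and $x^0$ is integral with $x^0_{\max}=2^{r+1}+2$. Every comparison search makes at least $\log_3(2^r-1)$ comparisons for some $K$.*

**Proof.** We first construct networks $\mathcal N_r$ in which the minimum cost $f_r(\tau)$ of a source–sink flow of value $\tau\in[0,2^r]$ has slope $i$ on $[i,i+1]$. Let $\mathcal N_0$ be a single arc of capacity $1$ and cost $0$.

Given $\mathcal N_r$ with source $s$ and sink $t$, put $U=2^r$. Add a new source $s'$ and a new sink $t'$. Add arcs $(s',s)$ and $(t,t')$ of cost $0$, and arcs $(s',t)$ and $(s,t')$ of cost $U-\frac12$. All four have capacity $U$.

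Suppose a flow of value $\tau$ sends $\theta$ units through $\mathcal N_r$. The two costly new arcs then carry $\tau-\theta\ge0$ in total, and the other two carry $\tau+\theta\le2U$. The least cost is $f_r(\theta)+(U-\frac12)(\tau-\theta)$, which decreases in $\theta$. The optimum is therefore at $\theta=\min\{\tau,2U-\tau\}$, and this value is attained by sending $\min\{\tau,U\}$ on $(s',s)$. The resulting slopes are $0,1,\dots,2U-1$, as required.

Now fix $r$ and $U=2^r$. The network $\mathcal N_r$ has $2r+2$ nodes and $4r+1$ arcs. Replace each arc $(i,j)$ of capacity $\omega$ by a new node of demand $\omega$. Join $i$ to it at the old cost, join $j$ to it at cost $0$, and add $\omega$ to the supply of $j$. This gives
$$
f_r(\tau)=\min\{c'\xi\mid A'\xi=a+\tau e,\ \xi\ge0\}.
$$
Here $A'$ is an incidence matrix with $8r+2$ columns, and $e$ is the incidence vector of an arc from the source to the sink. Every feasible $\xi$ has entries at most $U$. Let $\xi^0$ be the integral solution that corresponds to the zero flow, so that $A'\xi^0=a$.

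Define
$$
A=[A',\ A',\ -A',\ e,\ -e,\ -e],\qquad x^0=(0,\ \xi^0+\mathbf 1,\ \mathbf 1,\ 2U+2,\ 1,\ 1).
$$
Then $b=a+2Ue$, and $J$ is the first block. Give that block the costs $c'$, and give every other column the cost $1+\sum_j|c'_j|$.

Let $1/(2U)\le z\le1/U$. If all variables of $(Q^z)$ outside $J$ equal $-1$, the equations for the first block become
$$
A'\xi=zb-e=z\big(a+(2U-1/z)e\big).
$$
They have nonnegative solutions, and all of these satisfy $\xi_j\le zU\le1$. So there is a feasible $\hat w$ that equals $-1$ outside $J$.

Every optimal $w$ also equals $-1$ outside $J$. Otherwise a conformal decomposition of $\hat w-w$ would contain a cycle that lowers some variable outside $J$ and raises none. Such a cycle has negative cost.

Hence $h(z)=zf_r(2U-1/z)+\text{const}$ on this interval. Its slopes are $2Ui-i(i+1)/2$ for $i=0,\dots,U-1$, and they increase strictly. Each of the $U-1$ breakpoints is the unique maximizer for some $K$. The ternary decision tree of a comparison search must therefore have at least $U-1$ leaves. $\square$

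In this family $m$, $n$ and $\log\mathcal L$ are all $\Theta(r)$. The term $\log n$ for unit weights is also necessary. For $A=(1,\dots,1)$, $x^0=(1,0,\dots,0)$ and $c_j=j$, the function $h$ has $n-1$ breakpoints.

## 4. The Hitchcock and shortest path problems

Let $A$ be the incidence matrix of a connected network $(V,E)$. Then $\kappa=1$, every $A$-program is a minimum cost flow problem, and a violated cut serves as a Farkas certificate. Orlin (1993) solves such a problem with real data in $O(T_{MCF})$ operations, where
$$
T_{MCF}=|E|\log|V|\,(|E|+|V|\log|V|).
$$
If there are no capacities, his algorithm needs only $O(T_{MCF}|V|/|E|)$ operations.

### 4.1. The Hitchcock problem

The Hitchcock problem is the case of a complete bipartite network. Jia et al. obtain the time bound $O(T_{MCF}\log\mathcal L)$ for integral $d$ and $x^0$.

**Theorem 5.** *On a connected network with real data, $(RIOVLP_1)$ can be solved in time*
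$$
O\Big(T_{MCF}\cdot\min\Big\{|V|+H(d),\ \ \log 2R+\frac{|V|^2}{|E|}\Big\}\Big).
$$
*In particular, for the Hitchcock problem with $p$ sources and $\Theta(p)$ terminals, the time is $O(T_{MCF}\log2R)$ for every real $x^0$.*

**Proof.** The first bound is Theorem 3. For the second, change the stopping rule of the first phase so that it runs until $k^+=n+1$.

In that phase $G=\emptyset$, so (8) gives $s(z^*)\ge1/(6S_1)$. Every column then has a scaled slack at $z^*$ of at least $1/(12R)$. As in Lemma 4, this bound is certified once $2^t>192R$. The first phase therefore uses $O(\log2R)$ flow computations.

The later phases have total gain at most $|V|$, so they use $O(|V|)$ programs. We claim that their tests may be performed with all dropped bounds removed.

If $z\in I\cap\mathcal Z$, the original and relaxed feasible regions agree near $w(z)$. So the relaxation has the same tie-broken optimum $w(z)$ and the same dual solutions.

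If $z\in I\setminus\mathcal Z$, then $z_r=\max\mathcal Z$ lies in $I$, and $w(z_r)$ attains no dropped bound. Suppose the relaxation had a feasible point at $z$. A short step from $w(z_r)$ towards that point would satisfy all bounds and have a parameter larger than $z_r$, which is impossible. So the relaxation is infeasible too, and the claim holds.

After the first phase, each variable has at most one retained bound. By shifting variables, reversing arcs and doubling free arcs, the relaxed programs become uncapacitated flow problems with at most $2|E|$ arcs. The programs in (5) are also uncapacitated. The later phases thus take $O(T_{MCF}|V|^2/|E|)$ time.

In the stated Hitchcock case, $|V|^2/|E|=O(1)$. $\square$

For integral weights, $R\le nd_{\max}$. In this Hitchcock case, the factor $\log\max\{d_{\max},x^0_{\max},n\}$ is therefore reduced to $\log\max\{d_{\max},n\}$.

### 4.2. The shortest path problem

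Here $x^0$ is the indicator vector of an $s$–$t$ path. Jia et al. use $O(\log\max\{d_{\max},n\})$ flow computations for integral $d$. No search is needed, because the extra column is itself an arc.

**Theorem 6.** *For the shortest path problem with real data, $(RIOVLP_1)$ can be solved by one minimum cost flow computation, and hence in $O(T_{MCF})$ time.*

**Proof.** The vector $-b$ is the incidence vector of an arc $(t,s)$. So
$$
\min\{cw-Kz\mid Aw-zb=0,\ l\le w\le u,\ |z|\le2S_1\}
$$
is a feasible and bounded circulation problem. Flow conservation at $s$ gives $|z|\le S_1$, so the bounds on $z$ are never attained. Optimal node potentials $\pi$ therefore satisfy $\pi b=K$ as well as (2), and Theorem 1 applies. $\square$

## 5. Conclusions and open problems

The problem $(RIOVLP_1)$ with real data reduces to $O((m+H(d))\log2\kappa)$ programs with the original matrix or its doubled form. For unimodular matrices this number is linear in $n$, and comparison searches cannot do better as a function of $n$.

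Two questions remain. First, $H(d)$ can be of order $n$, whereas $h$ has at most one slope for each basis of $A$. This count suggests that $O(m\log n)$ programs, with similarly little additional work, might suffice for all weights. We have proved this only for unimodular $A$ with $H(d)=O(m\log n)$.

Second, Theorem 4 does not cover methods that put $K$ into the costs of a subproblem, as Theorem 6 does. We do not know whether such methods can use fewer subproblems for general $b$.
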